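# The implicit midpoint rule can both create and destroy strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the implicit midpoint rule with the Krasnoselskii–Mann method for nonexpansive mappings with fixed points in Hilbert spaces. Let the parameters satisfy $t_n\in(0,1]$ and $\sum t_n=\infty$. We prove that the two methods converge strongly from every initial point for exactly the same mappings if and only if $\liminf_n \sum_{k<n}t_k(1-t_k)/\sum_{k<n}t_k>0$. When this condition fails, each method succeeds for a mapping in $\ell^2$ for which the other does not. In particular, there is a nonexpansive mapping whose Picard iterates converge strongly from every point, while its midpoint iterates and its averaged iterates fail to do so from some points.

*2020 Mathematics Subject Classification.* 47J26, 47H09, 47H20.

*Key words and phrases.* Implicit midpoint rule, Krasnoselskii–Mann method, nonexpansive mapping, strong convergence.

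## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $T:C\to C$ be nonexpansive with $Fix(T)\ne\emptyset$. Fixed points of $T$ can be approximated by the Krasnoselskii–Mann (KM) method
$$x_{n+1}=(1-t_n)x_n+t_nTx_n \tag{1.1}$$
or by the implicit midpoint rule (IMR) of [1],
$$x_{n+1}=(1-t_n)x_n+t_nT\Big(\frac{x_n+x_{n+1}}2\Big). \tag{1.2}$$
We call $\{t_n\}_{n\ge0}$ *admissible* if $0<t_n\le1$ and $\sum t_n=\infty$. For such parameters, (1.2) is well defined by the contraction principle. The choice $t_n\equiv1$ in (1.1) is Picard's iteration.

The following two results are our starting point.

**Theorem 1.1** (Reich [11] for KM, Xu [12] for IMR). *If $t_n\in(0,1)$ and $\sum t_n(1-t_n)=\infty$, then both methods converge weakly to fixed points of $T$.*

**Theorem 1.2** (Genel and Lindenstrauss [7]). *There is a nonexpansive self-mapping of a bounded closed convex subset of $\ell^2$ for which some KM sequence with $t_n\equiv1/2$ does not converge strongly.*

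Xu [12, Section 3] asked whether the implicit step might produce strong convergence, and how IMR compares with KM. We consider a question that combines the two: *for one and the same mapping, can one method converge strongly while the other does not?* To make it precise, we say that a method with given parameters is *strongly convergent for $T$* if its iterates converge in norm for every $x_0\in C$.

Earlier work is of two kinds. Counterexamples such as those of [7], Güler [8], and Bauschke and Tung [3] exhibit an orbit that converges only weakly. For our question one must also control every orbit of a second method for the same mapping. On the other hand, asymptotic equivalence theorems transfer strong convergence between a flow and its discretizations when the steps are square summable or the operator derives from a convex potential; see Passty [10], Güler [8], Contreras and Peypouquet [6], and the general framework in [2].

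The answer turns out to depend on a single number. Put
$$\sigma_n=\sum_{k<n}t_k,\qquad \tau_n=\sum_{k<n}t_k(1-t_k),\qquad \kappa=\liminf_{n\to\infty}\frac{\tau_n}{\sigma_n}.$$
Our main result is the following.

**Theorem 1.3.** *Let $\{t_n\}$ be admissible with $\kappa=0$. Each of the following situations occurs for some nonexpansive self-mapping $T$ of a bounded closed convex subset of $\ell^2$ with $Fix(T)=\{0\}$.*

(a) *IMR is strongly convergent for $T$ with every admissible parameter sequence, but KM with parameters $\{t_n\}$ is not.*

(b) *KM with parameters $\{t_n\}$ is strongly convergent for $T$, but there is no admissible parameter sequence with which IMR is.*

This applies, for instance, to $t_n=1-1/(n+2)$, for which both methods converge weakly by Theorem 1.1. The hypothesis $\kappa=0$ is necessary for each of (a) and (b).

**Theorem 1.4.** *Let $\{t_n\}$ be admissible with $\kappa>0$, and let $\{t_n'\}$ be any admissible sequence. Let $T$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space, with a fixed point. Then KM with parameters $\{t_n\}$ is strongly convergent for $T$ if and only if IMR with parameters $\{t_n'\}$ is.*

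Taking $t_n\equiv1$ in Theorem 1.3(b) and then applying Theorem 1.4, we see that averaging itself can destroy strong convergence.

**Corollary 1.5.** *There is a nonexpansive self-mapping $T$ of a bounded closed convex set $C\subset\ell^2$ such that $\|T^nx\|\to0$ for every $x\in C$, while for every $t\in(0,1)$ some orbit of $(1-t)I+tT$ does not converge strongly.*

Our construction borrows two ideas. Prescribing an orbit and extending the mapping by the Kirszbraun–Valentine theorem goes back to [7]. Letting the orbit slow down along a curve with a translation-invariant kernel is the approach of [3], where the kernel is Gaussian. Here we prescribe two nearby families of approximate orbits, only one of which decays. In case (b), a small and rapidly moving component makes the two families compatible.

## 2. Proofs of the main results

We first relate both methods to a differential equation, which proves Theorem 1.4. The rest of the section is devoted to Theorem 1.3.

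### 2.1. Comparison with the flow

Put $A=I-T$. Nonexpansiveness of $T$ is equivalent to
$$2\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2. \tag{2.1}$$
A *trajectory* is a solution $u:[0,\infty)\to C$ of $u'=-Au$. Exactly one trajectory starts at each point of $C$ [5, Chapter I]. By (2.1), the distance between two trajectories is nonincreasing, and hence so is $\|u'\|$. Also $\frac{d}{ds}\|u-p\|^2\le-\|u'\|^2$ for $p\in Fix(T)$. Thus $\int_0^\infty\|u'\|^2<\infty$ and $u'(s)\to0$.

Both methods can be written as
$$x_{n+1}=x_n-h_nb_n,\qquad b_n=A(x_n-c_nb_n).$$
For KM, $h_n=t_n$ and $c_n=0$. For IMR, $h_n=2t_n/(2-t_n)\in[t_n,2]$ and $c_n=h_n/2$. Set
$$s_n=\sum_{k<n}h_k,\qquad X_n^2=\sum_{k<n}h_k\|b_k\|^2,\qquad \nu_n=h_n(1+2c_n-h_n).$$
Then $\nu_n=t_n(1-t_n)$ for KM and $\nu_n=h_n$ for IMR. The next lemma uses piecewise linear interpolation, as in the a posteriori error analysis of [9].

**Lemma 2.1.** *Let $u$ be a trajectory, $U^2=\int_0^\infty\|u'\|^2$ and $d_n=\|x_n-u(s_n)\|$. Then*

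(i) $d_n^2\le d_0^2+X_n^2$;

(ii) $d_n^2+\sum_{k<n}\nu_k\|b_k\|^2\le d_0^2+4UX_n$.

*Proof.* For $s\in[s_k,s_{k+1}]$ put $w(s)=x_k-(s-s_k)b_k$ and $\lambda=s-s_k-c_k\in[-1,1]$. Since $w=(x_k-c_kb_k)-\lambda b_k$, (2.1) gives
$$\frac{d}{ds}\|w-u\|^2\le-\|b_k-Au\|^2+2\lambda\langle b_k-Au,b_k\rangle .$$
The right side is at most $\|b_k\|^2$, which proves (i). It is also at most
$$-(1-2\lambda)\|b_k\|^2+4\|b_k\|\,\|u'\|.$$
The integral of $1-2\lambda$ over $[s_k,s_{k+1}]$ is $\nu_k$, so (ii) follows from the Cauchy–Schwarz inequality. □

**Lemma 2.2.** *Consider IMR with admissible parameters, or KM with admissible parameters and $\kappa>0$. The method is strongly convergent for $T$ if and only if every trajectory converges strongly.*

*Proof.* There are $\kappa_0>0$ and $M\ge0$, depending only on the parameters, such that
$$\sum_{k<n}\nu_k\|b_k\|^2\ge\kappa_0X_n^2-M\|Ax_0\|^2 .$$
For IMR take $\kappa_0=1$ and $M=0$. For KM choose them so that $\tau_n\ge\kappa_0\sigma_n-M$ for all $n$, and sum by parts, using
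$$\|b_{k+1}\|\le\|x_{k+1}-Tx_k\|+\|x_k-x_{k+1}\|=\|b_k\|.$$
By Lemma 2.1(ii),
$$d_n^2+\kappa_0X_n^2\le d_0^2+M\|Ax_0\|^2+4UX_n. \tag{2.2}$$
Taking $u$ constant and equal to a fixed point shows that $\sum h_k\|b_k\|^2<\infty$.

We finish with the usual almost-orbit argument [2, 10]. By Lemma 2.1(i), the trajectory with $u(0)=x_N$ satisfies
$$\|x_n-u(s_n-s_N)\|^2\le\sum_{k\ge N}h_k\|b_k\|^2\qquad(n\ge N).$$
If all trajectories converge strongly, then $\{x_n\}$ is therefore Cauchy.

Conversely, let the method be strongly convergent for $T$, and let $u$ be a trajectory. Start the method at $x_0=u(S)$. By (2.2),
$$\|x_n-u(S+s_n)\|^2\le M\|u'(S)\|^2+\frac4{\kappa_0}\int_S^\infty\|u'\|^2 .$$
Between the times $S+s_n$ and $S+s_{n+1}$, the trajectory moves by at most $2\|u'(S)\|$. Both bounds tend to zero as $S\to\infty$, so $u(s)$ is Cauchy as $s\to\infty$. □

*Proof of Theorem 1.4.* Apply Lemma 2.2 to each method. □

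### 2.2. Two curves

From now on $\{t_n\}$ is admissible with $\kappa=0$. We treat cases (a) and (b) of Theorem 1.3 together. The constants in $O(\cdot)$ are absolute, and $\alpha\lesssim\beta$ means that $\alpha$ is at most an absolute constant times $\beta$.

Define
$$K(\xi)=\frac1{1+\xi^2},\qquad G(\xi)=\xi^2K(\xi)^2,\qquad J(\xi)=-\frac{K''(\xi)}{32}=\frac{1-3\xi^2}{16}K(\xi)^3 .$$
We shall use the elementary relations
$$|K^{(k)}|\lesssim K\quad(k\le4),\qquad K(\xi)\le2(1+\eta^2)K(\xi+\eta), \tag{2.3}$$
$$|J|\le J(0)=\tfrac1{16},\qquad 16J-K+5G=4\xi^4K^3\ge0. \tag{2.4}$$

In $H_0=L^2((0,\infty),e^{-\zeta}d\zeta;\mathbb R^2)$, let $\gamma(\xi)$ be the function $\zeta\mapsto(\cos\zeta\xi,\sin\zeta\xi)$. The curve $\gamma$ is smooth, each of its derivatives is bounded, and
$$\langle\gamma(\xi),\gamma(\eta)\rangle=K(\xi-\eta).$$
By the Riemann–Lebesgue lemma, $\gamma(\xi)\to0$ weakly as $\xi\to\infty$. Let $H=\bigoplus_{j\ge0}H_0$, which is isometric to $\ell^2$, and let $\gamma_j$ be the copy of $\gamma$ in the $j$th summand.

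We construct a curve of *type* $f$, to be followed by the flow, and a curve of *type* $p$, to be followed by Picard-like iterations. Their parameters are chosen inductively. Put $m_0=0$. Given $m_{j-1}$, put
$$q_j=(2+m_{j-1})^{-3},\qquad a_j=q_j^3,$$
and define further constants by the following table.

| Case | $L_j$ | $c_j^f$ | $c_j^p$ | $\delta_j^f$ | $\delta_j^p$ |
|---|---|---|---|---|---|
| (a) | $q_j^{-6}$ | $0$ | $0$ | $a_j^2/16$ | $0$ |
| (b) | $q_j^{-5}$ | $a_j$ | $q_j$ | $0$ | $q_j^5/64$ |

Put $\omega_j=q_j/L_j$. Since $\kappa=0$ and $\sigma_n\to\infty$, we can choose $n_j$ so that $m_j=\sigma_{n_j}/3$ and $l_j=e^{-L_j}m_j$ satisfy
$$l_j\ge q_j^{-30},\qquad \tau_{n_j}\le q_jl_j. \tag{2.5}$$
We call $I_j=[l_j,m_j)$ a *block* and $[m_{j-1},l_j)$ a *gap*. All these intervals have length greater than $1$, and
$$q_{j+1}\le q_j/2,\qquad \sum_j l_j^{-1}\le1,\qquad l_j^{-1/2}\le q_j^8\le\omega_j .$$

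Let $\psi(s)=\sqrt s/2$. Let $\theta$ be the continuous function with $\theta(0)=0$ and right derivative
$$\theta'(s)=\frac{a_j}{4\sqrt{\max\{s,l_j\}}}\qquad(m_{j-1}\le s<m_j).$$
It is increasing, concave and unbounded, with $\theta'\le1$ and $\theta(s)\le\sqrt s$. On $I_j$ we have $\theta'=a_j\psi'$. Hence, by (2.5),
$$s,\bar s\in[l_j,m_j],\quad|\theta(s)-\theta(\bar s)|\le2q_j^{-4}\quad\Longrightarrow\quad|\log(s/\bar s)|\le8q_j^8. \tag{2.6}$$

Put $g(s)=\gamma_0(\theta(s))$. These are unit vectors tending weakly to zero. For $i\in\{f,p\}$ and $s\ge l_j$, let
$$w_j^i(s)=g(s)+c_j^i\gamma_j(\psi(s)).$$
For $s\in I_j$ define
$$v^i(s)=w^i_j(s),\qquad v^i_+(s)=w^i_j(s+1),\qquad y^i(s)=v_+^i(s)+\frac{z^i(s)}s,$$
where
$$z^p(s)=-\delta_j^pv^p(s),\qquad z^f(s)=-\delta_j^fv^f(s)-\frac1{32}\Big(a_j^2\gamma_0''(\theta(s))+c_j^f\gamma_j''(\psi(s))\Big).$$
For $s$ in a gap, put $v^i(s)=g(s)$ and $v^i_+(s)=y^i(s)=g(s+1)$, and interpret $z^i(s)$ and $z^i(s)/s$ as zero.

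The mapping $T$ will send $rv^i(s)$ approximately to $ry^i(s)$ for $0\le r\le1$. The number $\delta_j^i/s$ will be a rate of decay. The second derivatives in $z^f$ compensate for the difference between a unit step along the curve and a unit step along its tangent.

All these vectors are bounded by an absolute constant. Moreover, if $b$ is one of $g(s),v_+^i(s),z^i(s),y^i(s)$, and $\bar b$ is any such vector at $\bar s$, then
$$|\langle b,\bar b\rangle|\lesssim K(\theta(s)-\theta(\bar s)). \tag{2.7}$$
This follows from (2.3). Indeed, a summand with $j\ge1$ contributes only when $s,\bar s\in I_j$, and then $|\psi(s)-\psi(\bar s)|\ge|\theta(s)-\theta(\bar s)|$.

In the next two lemmas, $r,\bar r\in[0,1]$. The symbols $v,v_+,z,y,c$ refer to an arbitrary type at $s$. Their barred versions refer to an arbitrary, possibly different, type at $\bar s$.

**Lemma 2.3.** *Let $s,\bar s\in I_j$ and $\xi=\psi(s)-\psi(\bar s)$. Then*
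$$Q:=\langle rz-\bar r\bar z,\,rv-\bar r\bar v\rangle-r\bar r\big(G(a_j\xi)+c\bar c\,G(\xi)\big)\le\omega_j .$$

*Proof.* We drop the index $j$.

In case (a), $z^p=0$ and
$$\langle z^f(s),g(\bar s)\rangle=a^2\big(J(a\xi)-\tfrac1{16}K(a\xi)\big).$$
This vanishes for $s=\bar s$, and is at least $-\frac5{16}a^2G(a\xi)$ by (2.4). Hence $Q\le r\bar r(\frac58a^2-1)G(a\xi)\le0$.

In case (b), $\omega=a^2$. If both types are $p$, then $Q\le-\delta^p\|rv-\bar r\bar v\|^2\le0$. If both are $f$, then each of the four inner products in $Q$ has modulus at most $a^2/8$, so $Q\le a^2/2$.

By symmetry, it remains to take type $f$ at $s$ and type $p$ at $\bar s$. Then $c\bar c=q^4$, $\langle z,v\rangle=a^2/8$, $\langle\bar z,\bar v\rangle\le0$, and
$$\langle z,\bar v\rangle=a^2J(a\xi)+q^4J(\xi),$$
$$\langle\bar z,v\rangle=-\frac{q^5}{64}\big(K(a\xi)+q^4K(\xi)\big)\ge-\frac{q^5}{32}K(a\xi).$$
Since $J+G\ge K/16$ by (2.4), we obtain
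$$Q\le\frac{3a^2}{16}-r\bar r\Big[G(a\xi)+\frac{q^4}{16}K(\xi)-\frac{q^5}{32}K(a\xi)\Big].$$
If $\xi^2\le1/q$, then $K(\xi)\ge q/2$. If $\xi^2\ge1/q$, then $(a\xi)^2\ge q^5$, so $G(a\xi)\ge\frac12q^5K(a\xi)$. In either case the bracket is nonnegative. □

Let $E_j$ be the set of $s\in I_j$ for which $\theta(s)$ is within $2q_j^{-4}$ of $\theta(l_j)$ or of $\theta(m_j)$. For a constant $\Lambda\ge1$, define
$$e(s)=\begin{cases}0&\text{in the gaps},\\ \Lambda/s&\text{on }E_j,\\ \Lambda\omega_j/s&\text{on }I_j\setminus E_j.\end{cases}$$

**Lemma 2.4.** *For a sufficiently large absolute constant $\Lambda$ and all $s,\bar s\ge0$,*
$$\|ry-\bar r\bar y\|^2\le\|rv-\bar r\bar v\|^2+e(s)+e(\bar s).$$

*Proof.* Put
$$\Gamma=\langle v_+,\bar v_+\rangle-\langle v,\bar v\rangle,\qquad P=2\langle rz/s,\,rv_+-\bar r\bar v_+\rangle,$$
and define $\bar P$ symmetrically. As $\theta$ and $\psi$ are increasing and concave, $\Gamma\ge0$. Since $\|v_+\|=\|v\|$ and $\|\bar v_+\|=\|\bar v\|$,
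$$\|ry-\bar r\bar y\|^2-\|rv-\bar r\bar v\|^2\le-2r\bar r\Gamma+P+\bar P+2\|z/s\|^2+2\|\bar z/\bar s\|^2 .$$
The last two terms can be absorbed in $e(s)+e(\bar s)$, because $s^{-2}\le\omega_j/s$ on $I_j$. Note also that $\|v_+-v\|\lesssim l_j^{-1/2}\le\omega_j$ for $s\in I_j$.

Suppose first that
$$s\in I_j\setminus E_j\quad\text{and}\quad|\theta(s)-\theta(\bar s)|\le q_j^{-4}\quad\text{for some }j. \tag{2.8}$$
Then $\bar s$, $s+1$ and $\bar s+1$ lie in $I_j$, and $\bar s/s=1+O(\omega_j)$ by (2.6). Let $m=\max\{s,\bar s\}$, $\xi=\psi(s)-\psi(\bar s)$ and $\xi_+=\psi(s+1)-\psi(\bar s+1)$. We have
$$\xi_+^2=\xi^2\Big(\frac{\sqrt s+\sqrt{\bar s}}{\sqrt{s+1}+\sqrt{\bar s+1}}\Big)^2\le\frac{m}{m+1}\,\xi^2,$$
and therefore
$$K(\xi_+)-K(\xi)=(\xi^2-\xi_+^2)K(\xi)K(\xi_+)\ge\frac{G(\xi)}{m+1}.$$
The same holds for the pair $a_j\xi_+$, $a_j\xi$. Thus $\Gamma\ge(G(a_j\xi)+c\bar c\,G(\xi))/(m+1)$, and Lemma 2.3 gives
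$$-2r\bar r\Gamma+P+\bar P\le\frac2s\big(Q+O(\omega_j)\big)\lesssim\frac{\omega_j}s .$$
The same argument applies when (2.8) holds with $s$ and $\bar s$ interchanged.

In all other cases we discard $\Gamma$ and bound $P$ and $\bar P$ separately. In a gap $P=0$, and on $E_j$ we have $P\lesssim1/s$. Let $s\in I_j\setminus E_j$. Since (2.8) fails, (2.7) gives $|\langle z,\bar v_+\rangle|\lesssim q_j^8\le\omega_j$. Lemma 2.3 with $r=1$ and $\bar r=0$ gives $\langle z,v\rangle\le\omega_j$, so $\langle z,v_+\rangle\lesssim\omega_j$. Hence $P\lesssim\omega_j/s$. The term $\bar P$ is treated in the same way. □

### 2.3. The mapping

Fix $\Lambda$ as in Lemma 2.4. Let
$$Y=\{g(s),\,y^f(s),\,y^p(s):s\ge0\},\qquad C=\overline{\operatorname{conv}}\,(Y\cup\{0\}).$$
The set $C$ is bounded by an absolute constant.

**Lemma 2.5.** *There is a nonexpansive $T:C\to C$ with $T0=0$ such that*
$$\|Tx-ry^i(s)\|^2\le\|x-rv^i(s)\|^2+e(s) \tag{2.9}$$
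*for all $x\in C$, $r\in[0,1]$, $s\ge0$ and $i\in\{f,p\}$.*

*Proof.* Let $D$ be the set of triples $d=(r,s,i)$, and let $\{\mathbf e_d\}$ be the standard basis of $\ell^2(D)$. By Lemma 2.4, the assignment
$$\big(rv^i(s),\sqrt{e(s)}\,\mathbf e_d\big)\longmapsto ry^i(s)\in C$$
is well defined and nonexpansive on a subset of $H\oplus\ell^2(D)$. The Kirszbraun–Valentine theorem [4, Chapter 1] states that a nonexpansive map from a subset of a Hilbert space into a Hilbert space extends nonexpansively to the whole space. Let $\Phi$ be such an extension, and put $Tx=P_C\Phi(x,0)$, where $P_C$ is the metric projection onto $C$. Then (2.9) holds. Taking $x=0$ and $r=s=0$ gives $T0=0$. □

The slow decay of $K$ allows the tail of $g$ to detect every point of $C$.

**Lemma 2.6.** *For $x\in C$ and $S\ge0$,*
$$\|x\|^2\lesssim(1+S)\sup_{s\ge S}\langle x,g(s)\rangle .$$

*Proof.* We have $|\langle z^i(\bar s),g(s)\rangle|\le K(\theta(\bar s)-\theta(s))$ and $l_1\ge8$. By (2.3), every $\bar b\in Y$ with parameter $\bar s$ therefore satisfies
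$$\langle\bar b,g(s)\rangle\ge\tfrac18K(\theta(\bar s)-\theta(s))\qquad(s\ge0).$$
In particular, the supremum in the lemma is nonnegative.

Let $b\in Y$ have parameter $s$, and put $s^*=\max\{s,S\}$. Since $|\theta(s^*)-\theta(s)|\le\sqrt S$, (2.7) and (2.3) give
$$\langle\bar b,b\rangle\lesssim(1+S)K(\theta(\bar s)-\theta(s^*))\lesssim(1+S)\langle\bar b,g(s^*)\rangle .$$
The two outer expressions are linear and continuous in $\bar b$, so we may replace $\bar b$ by $x\in C$. Finally, $\|x\|^2\le\sup\{\langle x,b\rangle:b\in Y\cup\{0\}\}$. □

### 2.4. Following the curves

The error that KM makes along the curve of type $p$ will be measured by
$$V_k(N)=\sum_{\substack{n\ge N\\ \sigma_n-\sigma_N<m_k}}t_n(1-t_n),\qquad W_j(N)=\sum_{k\ge j}\frac{V_k(N)}{l_k}.$$

**Lemma 2.7.** *We have $W_j(0)\le2q_j$ and $\liminf_{N\to\infty}W_1(N)=0$.*

*Proof.* If $\sigma_N<2m_j$ and $k\ge j$, every index in the sum $V_k(N)$ satisfies $\sigma_n<3m_k=\sigma_{n_k}$. By (2.5), $V_k(N)\le q_kl_k$. Hence $W_j(N)\le2q_j$, in particular for $N=0$.

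Let $\mathcal N=\{N:m_j\le\sigma_N<2m_j\}$, so that $\sum_{N\in\mathcal N}t_N\ge m_j-1\ge m_j/2$. Let $k<j$. For $N\in\mathcal N$, only indices $n<n_j$ occur in $V_k(N)$. For each $n$, the sum of $t_N$ over all $N\le n$ with $\sigma_n-\sigma_N<m_k$ is at most $m_k+1$. Therefore
$$\sum_{N\in\mathcal N}t_NV_k(N)\le(m_k+1)\tau_{n_j}\le(m_{j-1}+1)q_jm_j .$$
Divide by $l_k$ and sum over $k<j$. It follows that some $N\in\mathcal N$ satisfies
$$W_1(N)\le2q_j+2(m_{j-1}+1)q_j=2(2+m_{j-1})^{-2}.$$
Now let $j\to\infty$. □

Put $\varepsilon^i(s)=\delta_j^i/s$ on $I_j$, and $\varepsilon^i(s)=0$ in the gaps.

**Lemma 2.8.** *Let $T$ be as in Lemma 2.5, and let $j\ge1$, $s\ge m_{j-1}$ and $r\in[0,1]$.*

(i) *Put $r(h)=r\exp(-\int_s^{s+h}\varepsilon^f)$. Every trajectory satisfies, for $h\ge0$,*
$$\|u(h)-r(h)g(s+h)\|^2\le\|u(0)-rg(s)\|^2+O(q_j).$$

(ii) *For $n\ge N$ put $s_n=s+\sigma_n-\sigma_N$ and $r_n=r\prod_{k=N}^{n-1}(1-t_k\varepsilon^p(s_k))$. Every KM sequence with parameters $\{t_n\}$ satisfies*
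$$\|x_n-r_ng(s_n)\|^2\le\|x_N-rg(s)\|^2+O\big(q_j+W_j(N)\big).$$

*Proof.* Let $\chi=e$ on the blocks and $\chi=(\theta')^2$ in the gaps, and put
$$\phi(\zeta)=\chi(\zeta)+\theta'(\zeta)-\theta'(\zeta+1).$$
On the blocks, $\zeta^{-3/2}\le\phi(\zeta)$. We claim that
$$\int_s^\infty\phi\lesssim q_j,\qquad\sum_{n\ge N}t_n\phi(s_n)\lesssim q_j. \tag{2.10}$$
Each $[m_{k-1},m_k)$ splits into at most four intervals on which $\chi$ is nonincreasing. On each of them, the supremum and the integral of $\chi$ are $O(q_k)$, by (2.5), (2.6) and $\omega_kL_k=q_k$. Since $s_{n+1}-s_n=t_n\le1$, the corresponding part of $\sum t_n\chi(s_n)$ is at most this supremum plus this integral.

The remaining term $\theta'(\zeta)-\theta'(\zeta+1)$ is the mass of $(\zeta,\zeta+1]$ for the positive measure $-d\theta'$. The $t_n$ with $s_n$ in a given unit interval sum to at most $2$. So this term contributes at most $2\theta'(s)\le2q_j$ to the integral and to the sum. This proves (2.10).

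All vectors below are bounded by an absolute constant, so changing one of them by a vector of norm $\eta$ changes a squared distance by $O(\eta)$. As $\|v^i-g\|\le q_j$ on $[m_{j-1},\infty)$, it suffices to prove (i) with $v^f$, and (ii) with $v^p$, in place of $g$.

(i) On $I_k$ we have $\frac12\psi'(\zeta)^2=1/(32\zeta)$ and $\frac12\theta'(\zeta)^2=a_k^2/(32\zeta)$. There we also have
$$\theta(\zeta+1)=\theta(\zeta)+\theta'(\zeta)+O(\phi(\zeta)),\qquad \psi(\zeta+1)=\psi(\zeta)+\psi'(\zeta)+O(\zeta^{-3/2}).$$
Expand $\gamma_0$ and $\gamma_k$ to second order in $v_+^f(\zeta)$. The second-order terms cancel against those in $z^f(\zeta)/\zeta$, leaving
$$y^f=v^f+(v^f)'-\varepsilon^fv^f+O(\phi).$$
In the gaps, a first-order expansion gives the same formula.

Consequently $\pi(h)=r(h)v^f(s+h)$ satisfies $\pi'=r(h)y^f-\pi+O(\phi)$, where $y^f$ and $\phi$ are evaluated at $s+h$. The only exceptions are jumps of size at most $q_k$ at the two ends of $I_k$, $k\ge j$. Between jumps, (2.9) yields
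$$
\begin{aligned}
\frac d{dh}\|u-\pi\|^2&=2\langle u-\pi,\,Tu-r(h)y^f\rangle-2\|u-\pi\|^2+O(\phi)\\
&\le\|Tu-r(h)y^f\|^2-\|u-\pi\|^2+O(\phi)\lesssim\phi .
\end{aligned}
$$
Integrating, adding the jumps and using (2.10) proves (i).

(ii) Put $\pi_n=r_nv^p(s_n)$ and $\hat\pi_{n+1}=(1-t_n)\pi_n+t_nr_ny^p(s_n)$. By convexity of the squared norm and (2.9),
$$\|x_{n+1}-\hat\pi_{n+1}\|^2\le\|x_n-\pi_n\|^2+t_ne(s_n).$$
Let $w=w_k^p$ if $s_n\in I_k$, and $w=g$ if $s_n$ is in a gap. Then
$$
\begin{aligned}
\hat\pi_{n+1}-r_{n+1}w(s_{n+1})={}&r_n\big[(1-t_n)w(s_n)+t_nw(s_n+1)-w(s_n+t_n)\big]\\
&+r_nt_n\varepsilon^p(s_n)\big[w(s_{n+1})-w(s_n)\big].
\end{aligned}
$$
The second term is $O(t_n\phi(s_n))$. The first has norm at most $t_n(1-t_n)$ times the oscillation of $w'$ on $[s_n,s_n+1]$. This oscillation is $O(\phi(s_n))$ in a gap, and $O(\phi(s_n)+1/l_k)$ when $s_n\in I_k$.

Since $s_n\in I_k$ implies $k\ge j$ and $\sigma_n-\sigma_N<m_k$, these errors sum to $O(q_j+W_j(N))$ by (2.10). Finally, $w(s_{n+1})=v^p(s_{n+1})$ unless an end of a block is crossed. Each end of $I_k$ is crossed at most once, with an error of at most $q_k$. Summing over the steps proves (ii). □

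### 2.5. Proof of Theorem 1.3

Let $T$ be the mapping of Lemma 2.5.

*Convergence.* In case (a), let $u$ be any trajectory and put $\rho=\lim\|u(h)\|$. In case (b), let $\{x_n\}$ be any KM sequence with parameters $\{t_n\}$ and put $\rho=\lim\|x_n\|$. Since $T0=0$, these norms are nonincreasing. We show that $\rho=0$.

Fix $j$. Choose a point $x=u(h_0)$, respectively $x=x_N$, with $\|x\|^2\le\rho^2+q_j$. In case (b), Lemma 2.7 allows us to require also that $W_1(N)\le q_j$. Apply Lemma 2.8 from this point, with an arbitrary $s\ge m_{j-1}$.

In case (a), $\int_{I_k}\varepsilon^f=\delta_k^fL_k=1/16$ for all $k$, so $r(h)\to0$. In case (b), whenever $l_k>s$,
$$\sum_{s_n\in I_k}t_n\varepsilon^p(s_n)\ge\delta_k^p\int_{l_k+1}^{m_k}\frac{d\zeta}\zeta\ge\delta_k^p(L_k-1)\ge\frac1{128},$$
so $r_n\to0$. Passing to the limit, we obtain in both cases
$$\rho^2\le\|x-rg(s)\|^2+O(q_j).$$
With $r=\sqrt{q_j}$, this gives $\langle x,g(s)\rangle\lesssim\sqrt{q_j}$ for all $s\ge m_{j-1}$. By Lemma 2.6,
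$$\rho^2\le\|x\|^2\lesssim(1+m_{j-1})\sqrt{q_j}\le(2+m_{j-1})^{-1/2}.$$
As $j$ is arbitrary, $\rho=0$.

Thus in case (b) every KM sequence with parameters $\{t_n\}$ converges strongly to $0$. In case (a) every trajectory does, and by Lemma 2.2 IMR is strongly convergent for $T$ with every admissible parameter sequence. In both cases $Fix(T)=\{0\}$.

*Failure of convergence.* In case (a), $\varepsilon^p=0$. Apply Lemma 2.8(ii) with $N=0$, $r=1$, $s=m_{j-1}$ and $x_0=g(s)$. By Lemma 2.7,
$$\|x_n-g(s+\sigma_n)\|^2\lesssim q_j\qquad(n\ge0).$$
For large $j$ it follows that $\langle x_n,g(s+\sigma_n)\rangle\ge1/2$ for all $n$. Since $g(s+\sigma_n)\to0$ weakly, $\{x_n\}$ does not converge strongly.

In case (b), $\varepsilon^f=0$. By Lemma 2.8(i), the trajectory starting at $g(m_{j-1})$ satisfies $\langle u(h),g(m_{j-1}+h)\rangle\ge1/2$ for all $h$ when $j$ is large. It therefore does not converge strongly. By Lemma 2.2, there is no admissible parameter sequence with which IMR is strongly convergent for $T$. □

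## 3. Concluding remarks

We close with an extension and two questions.

(1) Xu [12] also proposed replacing the midpoint in (1.2) by $\mu x_n+(1-\mu)x_{n+1}$, with fixed $\mu\in(0,1)$. In the notation of Section 2.1, this rule has
$$h_n=\frac{t_n}{1-(1-\mu)t_n}\le\frac1\mu,\qquad c_n=(1-\mu)h_n,\qquad \nu_n\ge\min\Big\{1,\frac{1-\mu}\mu\Big\}h_n .$$
The proofs of Lemmas 2.1 and 2.2 go through with constants depending on $\mu$. Hence Theorems 1.3 and 1.4 hold for this rule in place of IMR, with the same examples.

(2) By Theorem 1.4, all admissible KM parameter sequences with $\kappa>0$ are strongly convergent for the same mappings. Which pairs of sequences with $\kappa=0$ have this property?

(3) Our mappings come from an extension theorem. Can the mapping in Corollary 1.5 be taken to be the restriction of a composition of the reflections in two closed convex sets? This would give a feasibility problem for which the Peaceman–Rachford iteration is strongly convergent and the Douglas–Rachford iteration is not.
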